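\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gra}{gra}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1 \mid #2\rangle}
\setlist[enumerate]{label=(\roman*)}

\title{Sharp Speed Limits for Douglas--Rachford Iterates\\ Approaching the Apex of Two Convex Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
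\maketitle

\begin{abstract}
Let $\{y_n\}$ be a sequence of nonzero Douglas--Rachford iterates for two closed, convex cones in a Hilbert space, and let $\theta_n$ be the angle between $y_n$ and $y_{n+1}$. The iterates tend to $0$ in norm exactly when $\sum\theta_n^2=\infty$. We prove that $\sum\theta_n^3<\infty$ unless, after one step, the iterates lie in an orthogonal summand on which both cones are subspaces. In particular, $\|y_n\|\geq\exp(-o(n^{1/3}))$ whenever one cone is pointed. Conversely, every nonincreasing sequence of angles in $\ell^3\setminus\ell^1$ is realized, in an asymptotic sense, by a weakly null orbit for a subspace and a pointed cone. The orbit in the recent counterexample of Quan and Patrinos lies in the $\ell^2$ part of this range. For a subspace and a self-dual cone, the fastest possible decay has order $n^{-1/4}$. The same method shows that the basic iteration of the conic solver SCS, with its standard initialization, has relative residual at most $\sqrt{2/(n+3)}$ after $n$ steps, whatever the problem data.
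\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, whose inner product and norm we write as $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. Our subject is the homogeneous feasibility problem
\begin{equation*}\label{eq:problem}\tag{P}
  \text{find } x\in A\cap B,\qquad A,B\subseteq\HH \text{ nonempty, closed, convex cones}.
\end{equation*}
Write $P_C$ for the projector onto a closed, convex set $C$ and $R_C=2P_C-\id$ for its reflector. The Douglas--Rachford (DR) method \citep{dr,lm} generates
\begin{equation*}\label{eq:dr}\tag{DR}
  y_{n+1}=T_{A,B}(y_n),\qquad T_{A,B}=\tfrac12(\id+R_BR_A),\qquad n\in\NN=\{0,1,2,\ldots\},
\end{equation*}
together with the shadows $P_A(y_n)$ and $P_BR_A(y_n)$. The following facts are known; see \citet{lm} and \citet{svaiter} for the first and \citet{bbnpw} for the second.

\begin{theorem}\label{thm:known}
Let $\{y_n\}$ be generated by \eqref{eq:dr}.
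\begin{enumerate}
\item There is a fixed point $y$ of $T_{A,B}$ such that $y_n\rightharpoonup y$, and both shadows converge weakly to $P_A(y)\in A\cap B$.
\item If $A$ and $B$ are subspaces, then the convergence is strong. It is linear if, in addition, $A+B$ is closed.
\end{enumerate}
\end{theorem}

Whether DR always converges strongly for two intersecting convex sets remained open for a long time \citep{abt,bst}. After a counterexample for monotone operators by \citet{bc20}, negative answers were given by \citet{qp} and by \citet{blw}. The latter use a subspace and a cone. The former lift an orbit constructed by \citet{bt}, and their iterates do not change when their set $B$ is replaced by its closed conical hull. Both counterexamples can therefore be regarded as instances of \eqref{eq:problem}.

For subspaces, the iterates can tend to $0$ linearly, as for two lines in the plane, or arbitrarily slowly \citep{dy}. For cones, they can also tend to $0$ weakly while $\|y_n\|$ stays away from $0$. We ask which behaviors of $\|y_n\|$ are possible when the cones are not subspaces. The question also matters for solvers based on homogeneous formulations, where a collapse of the iterates to the trivial solution $0$ has to be excluded \citep[Section~3.4]{scs}.

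The answer is best stated in terms of the angle $\theta_n$ between $y_n$ and $y_{n+1}$. If $y_1\neq0$, these angles are well defined and nonincreasing, and $\|y_{n+1}\|=\|y_n\|\cos\theta_n$. It is elementary that $\sum\theta_n<\infty$ forces strong convergence to a nonzero point, and that $\|y_n\|\to0$ if and only if $\sum\theta_n^2=\infty$. We find a third threshold, at the exponent $3$.
\begin{itemize}
\item If $\sum\theta_n^3=\infty$, then $y_1$ lies in an orthogonal summand on which both cones are subspaces. Hence, if one cone is pointed, every orbit with $y_1\ne0$ satisfies $\sum\theta_n^3<\infty$ and $\|y_n\|\geq\exp(-o(n^{1/3}))$ (Theorem~\ref{thm:cubic}).
\item For a subspace and a pointed cone, the whole range $\ell^3\setminus\ell^1$ occurs among weakly null orbits. Each nonincreasing sequence of angles in this range is matched asymptotically: term by term if it lies in $\ell^2$, and through its partial sums of squares otherwise (Theorem~\ref{thm:converse}).
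\item For a subspace and a self-dual cone, such as a nonnegative orthant or a positive semidefinite cone, no orbit with $y_1\neq0$ decays faster than a multiple of $n^{-1/4}$, and this order is attained. For arbitrary cones, a sharp bound of the same order holds when $y_0$ lies in both $B$ and its dual cone (Theorem~\ref{thm:quarter}). The proof also yields a convergence rate, free of all problem data, for the relative residual of the basic SCS iteration with its standard initialization (Corollary~\ref{cor:scs}).
\end{itemize}
The counterexamples and slow examples cited above rely on specially built sets. In contrast, our lower bounds hold for every pair of cones in the stated classes.

Our starting point is the inequality with which \citet{qp} verify their projection onto $B$. We observe that it makes the Gram matrix of the iterates a supersolution of a discrete heat equation. The closest earlier rigidity statement that we know is \citet[Lemma~3.6]{bdnp}, which builds on \citet{spingarn}. It averages the same inequality to show, in finite dimensions, that no linear functional decreases strictly along an orbit of this type that converges to the apex. Random walks on pairs of indices were used to bound residuals of averaged iterations by \citet{bb} and \citet{csv}. Proposition~\ref{prop:walk}(ii) below is an elementary discrete relative of the Harnack inequality of \citet{ly}.

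\begin{remark}
Our lower bounds concern the distance from the governing sequence $\{y_n\}$ to the origin. They do not restrict the speed of convergence to a nonzero fixed point, which may be reached in finitely many steps \citep{bdnp}. Nor do we claim general lower bounds for the shadows.
\end{remark}

\section{Main results}

For a closed, convex cone $C$, let $C^\ominus$ be its polar cone, $C^\oplus=-C^\ominus$ its dual cone, and $\lin C=C\cap(-C)$. Thus $\lin C^\ominus=C^\perp$. The cone is \emph{pointed} if $\lin C=\{0\}$ and \emph{self-dual} if $C=C^\oplus$. We use Moreau's decomposition: $x=P_C(x)+P_{C^\ominus}(x)$, and the two terms are orthogonal \citep[Theorem~6.30]{book}.

Given a sequence $w=\{w_n\}$ in a Hilbert space and integers $n,m\geq1$, put
\[
  \sigma_w(n,m)=\ip{w_n}{w_m}-\tfrac12\ip{w_{n-1}}{w_m}-\tfrac12\ip{w_n}{w_{m-1}}.
\]
Expanding the inner products gives, for $n,m\in\NN$,
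\begin{equation}\label{eq:sigma}
  4\sigma_w(n+1,m+1)=\ip{2w_{n+1}-w_n}{2w_{m+1}-w_m}-\ip{w_n}{w_m}.
\end{equation}
We call $w$ \emph{supercaloric} if $\sigma_w\geq0$. We call it \emph{tight} if moreover $\sigma_w$ vanishes on the diagonal, that is, if $\ip{w_n}{w_{n+1}}=\|w_{n+1}\|^2$ for all $n$. \citet{qp} show, in the proof of their main theorem, that an orbit of a firmly nonexpansive operator that satisfies these equalities is tight. Part (ii) of the next result is their lift, with the conical hull in place of the convex hull.

\begin{proposition}\label{prop:tight}
The following hold.
\begin{enumerate}
\item Every sequence generated by \eqref{eq:dr} for two closed, convex cones is tight.
\item Let $\{z_n\}$ be tight in a Hilbert space $\tilde\HH$, and define
\[
  A=\tilde\HH\times\{0\},\qquad B=\overline{\cone}\,\{(z_{n+1},z_{n+1}-z_n):n\in\NN\},
\]
where $\overline{\cone}$ is the closed, convex conical hull. Then $y_n=(z_n,z_n)$ satisfies \eqref{eq:dr}, and both of its shadows have norm $\|z_n\|$. If $z_n\rightharpoonup0$, then $A\cap B=\{0\}$.
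\item Let $\{z_n\}$ be tight with $z_1\neq0$. Then no $z_n$ vanishes, the angles $\theta_n$ between $z_n$ and $z_{n+1}$ form a nonincreasing sequence in $[0,\pi/2)$, and
\begin{equation}\label{eq:angles}
  \|z_{n+1}\|=\|z_n\|\cos\theta_n,\qquad \|z_n-z_{n+1}\|=\|z_n\|\sin\theta_n.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $x=p+q$ and $x'=p'+q'$ be Moreau decompositions with respect to a cone $C$. Then $R_C(x)=p-q$, so
\begin{equation}\label{eq:reflector}
  \ip{R_C(x)}{R_C(x')}-\ip{x}{x'}=-2\ip{p}{q'}-2\ip{p'}{q}\geq0,
\end{equation}
with equality when $x=x'$. Apply this to $A$ and then to $B$, and use \eqref{eq:sigma} with $2y_{n+1}-y_n=R_BR_A(y_n)$.

(ii) Let $b_n=(z_{n+1},z_{n+1}-z_n)$ and $v_n=(z_n-z_{n+1},-z_{n+1})$. Then $R_A(y_n)=b_n+v_n$ and $\ip{v_n}{b_m}=-2\sigma_z(n+1,m+1)$. Hence $v_n\in B^\ominus$ and $v_n\perp b_n$, which gives $P_BR_A(y_n)=b_n$ and $T_{A,B}(y_n)=(0,z_n)+b_n=y_{n+1}$. Tightness gives $\|b_n\|=\|z_n\|$, and clearly $\|P_A(y_n)\|=\|z_n\|$.

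If $(x,0)\in B$, pairing with $v_n$ shows that $\ip{z_n}{x}$ is nondecreasing in $n$. When $z_n\rightharpoonup0$, these numbers are therefore nonpositive. Since $x\in\overline{\cone}\,\{z_n:n\geq1\}$, we get $x=0$.

(iii) Put $r_n=\|z_n\|^2$. Tightness gives $\|z_n-z_{n+1}\|^2=r_n-r_{n+1}$, so $\{r_n\}$ is nonincreasing. The inequality $\sigma_z(n+1,n+2)\geq0$ reads
\begin{equation}\label{eq:twostep}
  \ip{z_n}{z_{n+2}}\leq2r_{n+2}-r_{n+1}.
\end{equation}
In particular, $z_{n+2}=0$ would imply $z_{n+1}=0$. So no term vanishes, and \eqref{eq:angles} follows from tightness. Next, let $x=(r_{n+2}/r_{n+1})z_{n+1}-z_{n+2}$. Using \eqref{eq:twostep}, we find
\[
  \|x\|^2=\frac{r_{n+2}}{r_{n+1}}(r_{n+1}-r_{n+2}),\qquad
  \ip{z_n-z_{n+1}}{x}=r_{n+2}-\ip{z_n}{z_{n+2}}\geq r_{n+1}-r_{n+2}.
\]
The Cauchy--Schwarz inequality now gives $(r_{n+1}-r_{n+2})/r_{n+2}\leq(r_n-r_{n+1})/r_{n+1}$. This says that $\tan^2\theta_{n+1}\leq\tan^2\theta_n$.
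\end{proof}

We next express $\|w_k\|^2$ through the Green function of the discrete heat equation. For $k,n,m\geq1$, define
\[
  g_k(n,m)=2^{-(2k-n-m)}\binom{2k-n-m}{k-n}\quad\text{if } n,m\leq k,\qquad g_k(n,m)=0\quad\text{otherwise}.
\]
Also put $c_k=4^{-k}\binom{2k}{k}$, so that $g_k(1,1)=c_{k-1}$. We have $c_k\sim(\pi k)^{-1/2}$, and induction based on $(2k+2)c_{k+1}=(2k+1)c_k$ gives
\begin{equation}\label{eq:ck}
  \sum_{k=0}^{K-1}c_k=2Kc_K\geq\sqrt K\qquad(K\geq1).
\end{equation}

\begin{proposition}\label{prop:walk}
The following hold.
\begin{enumerate}
\item For every sequence $w$ and every $k\geq1$,
\begin{equation}\label{eq:green}
  \|w_k\|^2=\sum_{m\geq1}g_k(1,m)\ip{w_0}{w_m}+\sum_{n,m\geq1}g_k(n,m)\,\sigma_w(n,m).
\end{equation}
\item For all $K,n,m\geq1$, we have $\sum_{k=1}^{K-1}g_k(n,m)\leq2Kg_K(n,m)$.
\item For every integer $L\geq1$, there are $\psi_1,\ldots,\psi_{2L}\geq0$ with $\psi_1\geq\sqrt L$ such that every supercaloric sequence $w$ satisfies
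\begin{equation}\label{eq:window}
  \sum_{m=1}^{2L}\psi_m\ip{w_0}{w_m}\leq8\sum_{k=L+1}^{2L}\|w_k\|^2-\sum_{k=1}^{L}\|w_k\|^2.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Start a random walk at $(k,k)$. At each step, lower one of the two coordinates by $1$, each with probability $\frac12$, and stop when a coordinate equals $0$. A site $(n,m)$ with $n,m\geq1$ is visited at most once, with probability $g_k(n,m)$. The step from that site lowers the value of $(n,m)\mapsto\ip{w_n}{w_m}$ by $\sigma_w(n,m)$ in expectation. The walk ends in $\{(0,m),(m,0)\}$ with probability $g_k(1,m)$. Summing the expected decrements yields \eqref{eq:green}.

(ii) Fix $n,m$, abbreviate $g_k=g_k(n,m)$, and let $l=\max\{n,m\}$. For $k\geq l$, put $a=k-n$, $b=k-m$ and $i=k-l$. Since $4(a+1)(b+1)\leq(a+b+2)^2$ and $a+b\geq2i$,
\[
  \frac{g_{k+1}}{g_k}=\frac{(a+b+1)(a+b+2)}{4(a+1)(b+1)}\geq\frac{a+b+1}{a+b+2}\geq\frac{2i+1}{2i+2}.
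\]
Induction on $K\geq l$ now gives $\sum_{k<K}g_k\leq2(K-l)g_K$. For $K<l$, both sides of the claim vanish.

(iii) Let $\Gamma=\sum_{k=1}^Lg_k$, regarded as a function of $(n,m)$. By (ii), $\Gamma\leq4Lg_k$ for $L<k\leq2L$. Consequently,
\[
  \Lambda\coloneqq8\sum_{k=L+1}^{2L}g_k-\Gamma\geq\Gamma\geq0.
\]
Set $\psi_m=\Lambda(1,m)$. By \eqref{eq:green}, the right side of \eqref{eq:window} exceeds the left side by $\sum_{n,m}\Lambda(n,m)\sigma_w(n,m)\geq0$. Finally, $\psi_1\geq\Gamma(1,1)\geq\sqrt L$ by \eqref{eq:ck}.
\end{proof}

The next proposition is the core of the paper. It produces a nonnegative combination of the iterates that remains bounded although one of its weights grows at least in proportion to $\sum\theta_n^3$.

\begin{proposition}\label{prop:filter}
Let $\{z_n\}$ be tight with $z_1\neq0$, and let $M\in\NN$. There is a summable sequence $\{p_k\}$ of nonnegative numbers such that
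\begin{equation}\label{eq:filter}
  \sum_{n=0}^M\sin^3\theta_n\leq5+200\,p_1
  \qquad\text{and}\qquad
  \sup_{n\in\NN}\Big\|\sum_{k\in\NN}p_kz_{n+k}\Big\|\leq5\|z_0\|.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: blocks.} Put $r_n=\|z_n\|^2$ and $n_0=0$. As long as $n_j$ is finite, let $n_{j+1}$ be the least $n$ with $r_n\leq r_{n_j}/22$, or $\infty$ if there is none. Choose $J$ with $n_J\leq M<n_{J+1}$, and let $l_j=n_{j+1}-n_j$ for $j<J$. By Proposition~\ref{prop:tight}(iii), the ratio $r_{n+l}/r_n$ is nondecreasing in $n$ for each $l$. Hence $l_0\leq l_1\leq\cdots\leq l_{J-1}$.

We have $\sin^2\theta_n\leq\min\{1,\log(r_n/r_{n+1})\}$. So the sum of $\sin^2\theta_n$ over a block $n_j\leq n<n_{j+1}$ is at most $\kappa=1+\log22$. Since the angles are nonincreasing, it follows that $\sin^2\theta_n\leq\kappa/l_j$ for $n\geq n_{j+1}$. Therefore,
\begin{equation}\label{eq:blocks}
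  \sum_{n=0}^M\sin^3\theta_n\leq\kappa+\kappa^{3/2}\sum_{j<J}l_j^{-1/2}.
\end{equation}

\emph{Step 2: the coefficients.} For $j<J$, let $L_j=2l_j$ and $\tau_j=1/(16L_j)$. Let $\Psi_j(s)=\sum_m\psi_ms^m$, with the numbers $\psi_m$ from Proposition~\ref{prop:walk}(iii) for $L=L_j$. Define
\[
  p(s)=\sum_{k\in\NN}p_ks^k=\exp\Big(\sum_{j<J}\tau_j\Psi_j(s)\Big).
\]
The coefficients $p_k$ are nonnegative and summable, and
\[
  p_1\geq\sum_{j<J}\tau_j\sqrt{L_j}=\frac1{16\sqrt2}\sum_{j<J}l_j^{-1/2}.
\]
Since $\kappa<5$ and $16\sqrt2\,\kappa^{3/2}<200$, the first inequality in \eqref{eq:filter} follows from \eqref{eq:blocks}.

\emph{Step 3: weights.} We construct nonnegative sequences $\beta^0\leq\beta^1\leq\cdots\leq\beta^J$ in $\ell^1(\NN)$, with the convention that entries of negative index are zero. Let $\beta^0$ be the unit mass at $0$. Given $\beta^j$ with $j<J$, solve the linear equation
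\begin{equation}\label{eq:ode}
  \beta(0)=\beta^j,\qquad
  \dot\beta_n(t)=\begin{cases}0,&n\leq n_j,\\[2pt] 16\sum_{k=L_j+1}^{2L_j}\beta_{n-k}(t),&n>n_j,\end{cases}
\end{equation}
in $\ell^1(\NN)$. Obtain $\beta^{j+1}$ from $\beta(\tau_j)$ by adding $8\cdot11^j$ to the entry with index $n_{j+1}$.

The operator in \eqref{eq:ode} preserves nonnegativity and has norm at most $16L_j=1/\tau_j$. Thus $\beta(t)\geq\beta^j$ and $\|\beta(\tau_j)\|_1\leq3\|\beta^j\|_1$. By induction,
\begin{equation}\label{eq:weights}
  \|\beta^j\|_1\leq11^j,\qquad
  \beta^{j+1}_n=\beta^j_n\ \text{ for } n\leq n_j,\qquad
  \beta^{j+1}_{n_{j+1}}\geq8\cdot11^j.
\end{equation}
We claim that the solution of \eqref{eq:ode} satisfies, for all $n\in\NN$ and $t\geq0$,
\begin{equation}\label{eq:barrier}
  16\sum_{k=L_j+1}^{2L_j}\beta_{n-k}(t)-2\sum_{k=1}^{L_j}\beta_{n-k}(t)\leq\dot\beta_n(t).
\end{equation}
For $n>n_j$, this is immediate. For $n\leq n_1$, the first sum vanishes because $n_1=l_0\leq L_j$. In the remaining case, $n_i<n\leq n_{i+1}$ for some $1\leq i<j$. Since $L_j\geq l_{i-1}+l_i$, the first sum involves only indices below $n_{i-1}$. There $\beta(t)$ agrees with $\beta^{i-1}$, so this sum is at most $11^{i-1}$. The second sum contains the entry with index $n_i$, so it is at least $8\cdot11^{i-1}$. The left side of \eqref{eq:barrier} is thus nonpositive, which proves the claim.

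\emph{Step 4: an energy estimate.} Let $S$ be the shift $(Sw)_n=w_{n+1}$ on bounded sequences of vectors, and put $\mathcal E_j(w)=\sum_n\beta^j_n\|w_n\|^2$. If $w$ is bounded and supercaloric, and $q$ is a power series with nonnegative, summable coefficients, then $q(S)w$ is again bounded and supercaloric. Indeed,
\[
  \sigma_{q(S)w}(n,m)=\sum_{k,k'}q_kq_{k'}\,\sigma_w(n+k,m+k')\geq0.
\]
Fix such a $w$ and $j<J$, and let $w(t)=\exp(t\Psi_j(S))w$ for $t\geq0$. Applying \eqref{eq:window} to $S^nw(t)$ gives
\[
  \frac{d}{dt}\|w_n(t)\|^2\leq16\sum_{k=L_j+1}^{2L_j}\|w_{n+k}(t)\|^2-2\sum_{k=1}^{L_j}\|w_{n+k}(t)\|^2.
\]
The function $t\mapsto\sum_n\beta_n(\tau_j-t)\|w_n(t)\|^2$ can be differentiated term by term on $[0,\tau_j]$, since $\beta(\cdot)$ is smooth in $\ell^1$ and $w(\cdot)$ is smooth in the supremum norm. Insert the last inequality and collect the terms containing $\|w_n(t)\|^2$. By \eqref{eq:barrier}, each resulting coefficient is nonpositive. The function is therefore nonincreasing, and since $\beta(\tau_j)\leq\beta^{j+1}$,
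\[
  \mathcal E_j\big(\exp(\tau_j\Psi_j(S))w\big)\leq\mathcal E_{j+1}(w).
\]
Chaining these inequalities for $j=0,\ldots,J-1$ yields $\mathcal E_0(p(S)w)\leq\mathcal E_J(w)$. Now take $w=S^nz$. Using \eqref{eq:weights}, the monotonicity of $\{r_n\}$, and $r_{n_j}\leq22^{-j}r_0$, we obtain
\[
  \Big\|\sum_kp_kz_{n+k}\Big\|^2\leq\sum_m\beta^J_mr_m\leq r_0+\sum_{j<J}11^{j+1}r_{n_j}\leq23\,r_0.
\]
This proves the second inequality in \eqref{eq:filter}.
\end{proof}

To state the first theorem, we split off the part of the problem that is linear. Call a closed subspace $F$ \emph{flat} for a cone $C$ if
\[
  F=(F\cap\lin C)\oplus(F\cap C^\perp).
\]
Equivalently, $C=(C\cap F)\oplus(C\cap F^\perp)$ and $C\cap F$ is a subspace. Since $\lin C$ and $C^\perp$ are closed and mutually orthogonal, the closed span of any family of flat subspaces is flat. Hence there is a largest subspace $E$ that is flat for both $A$ and $B$. We call it the \emph{linear part} of $(A,B)$. The operator $T_{A,B}$ splits along $\HH=E\oplus E^\perp$, and on $E$ it is the DR operator of the subspaces $A\cap E$ and $B\cap E$.

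\begin{theorem}\label{thm:cubic}
Let $A,B\subseteq\HH$ be closed, convex cones with linear part $E$, and let $\{y_n\}$ be generated by \eqref{eq:dr}. Assume one of the following:
\begin{enumerate}
\item $y_1\notin E$;
\item $y_1\neq0$, and one of the two cones is pointed or has dense linear span.
\end{enumerate}
Then the angles $\theta_n$ between $y_n$ and $y_{n+1}$ satisfy
\[
  \sum_{n\in\NN}\theta_n^3<\infty,\qquad\text{and consequently}\qquad\lim_{n\to\infty}\frac{\log\|y_n\|}{n^{1/3}}=0.
\]
\end{theorem}

\begin{proof}
In both cases $y_1\neq0$, so Propositions~\ref{prop:tight} and~\ref{prop:filter} apply. Write $R=R_BR_A$, and consider the Moreau decompositions
\[
  y_n=a_n+u_n\in A+A^\ominus,\qquad R_A(y_n)=b_n+v_n\in B+B^\ominus.
\]
Then
\begin{equation}\label{eq:four}
\begin{aligned}
  2a_n&=y_n+R_A(y_n), &\qquad 2b_n&=R_A(y_n)+R(y_n),\\
  2u_n&=y_n-R_A(y_n), & 2v_n&=R_A(y_n)-R(y_n).
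\end{aligned}
\end{equation}
Let $\{p_k\}$ be given by Proposition~\ref{prop:filter}. By \eqref{eq:reflector} for $B$, the identity $R(y_n)=2y_{n+1}-y_n$, and \eqref{eq:filter},
\[
  \Big\|\sum_kp_kR_A(y_{n+k})\Big\|\leq\Big\|\sum_kp_kR(y_{n+k})\Big\|\leq15\|y_0\|.
\]
By \eqref{eq:four}, the same bound holds for $\sum_kp_ka_{n+k}$ and for the corresponding sums of $u$, $b$ and $v$. Since $\sum_{k\neq1}p_ka_{n+k}\in A$, we get $p_1\dist(-a_{n+1},A)\leq15\|y_0\|$, and likewise for the other three sequences. Let $\delta$ be the supremum over $n\geq1$ of the four distances
\[
  \dist(-a_n,A),\qquad\dist(-u_n,A^\ominus),\qquad\dist(-b_n,B),\qquad\dist(-v_n,B^\ominus).
\]
We have shown that $p_1\delta\leq15\|y_0\|$. If $\delta>0$, letting $M\to\infty$ in \eqref{eq:filter} gives the dimension-free estimate
\begin{equation}\label{eq:quant}
  \sum_{n\in\NN}\sin^3\theta_n\leq5+\frac{3000\,\|y_0\|}{\delta}.
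\end{equation}

Suppose now that $\sum\theta_n^3=\infty$. Then $\delta=0$ by \eqref{eq:quant}, so $a_n\in\lin A$, $u_n\in A^\perp$, $b_n\in\lin B$ and $v_n\in B^\perp$ for $n\geq1$. By \eqref{eq:four}, the subspaces
\[
  F_A=\overline{\spn}\,\{y_n,\,R_A(y_n):n\geq1\},\qquad F_B=\overline{\spn}\,\{R_A(y_n),\,R(y_n):n\geq1\}
\]
are flat for $A$ and for $B$, respectively. From $R(y_n)=2y_{n+1}-y_n$, we have $F_B\subseteq F_A$. Conversely, let $h\perp F_B$. Then $\ip{h}{y_{1+k}}=2^{-k}\ip{h}{y_1}$ for all $k$, and hence
\[
  \tfrac12p_1|\ip{h}{y_1}|\leq\Big|\sum_kp_k\ip{h}{y_{1+k}}\Big|\leq5\|h\|\|y_0\|.
\]
By \eqref{eq:filter}, $p_1$ can be made arbitrarily large. So $h\perp y_n$ for all $n\geq1$, and thus $h\perp F_A$. It follows that $F_A=F_B\subseteq E$, and in particular $y_1\in E$. This contradicts (i).

Under (ii), one of the subspaces $A\cap E$ and $B\cap E$ equals $\{0\}$ or $E$. The corresponding reflector acts on $E$ as $-\id$ or $\id$, so $T_{A,B}$ acts on $E$ as an orthogonal projector. Then $\theta_n=0$ for $n\geq2$, again a contradiction. Hence $\sum\theta_n^3<\infty$ in both cases.

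Finally, a nonincreasing sequence in $\ell^3$ is $o(n^{-1/3})$. Therefore $\log(\|y_n\|/\|y_0\|)=\sum_{k<n}\log\cos\theta_k=o(n^{1/3})$.
\end{proof}

Consider a weakly null DR sequence with $y_1\neq0$ for two cones, one of which is pointed. Its angles cannot be summable, for otherwise \eqref{eq:angles} would give strong convergence to a nonzero point. By Theorem~\ref{thm:cubic}, they form a nonincreasing sequence in $\ell^3\setminus\ell^1$. We now show that all of this range occurs. Part (i) below only requires a suitable choice of mesh in the construction of \citet{bt}, followed by the lift of \citet{qp}. Part (ii), which reaches the new threshold, needs a different construction.

\begin{theorem}\label{thm:converse}
Let $\{\varepsilon_n\}$ be a nonincreasing sequence in $(0,\pi/2)$ with $\sum\varepsilon_n^3<\infty$ and $\sum\varepsilon_n=\infty$. There exist a Hilbert space, a closed subspace $A$, a pointed, closed, convex cone $B$ with $A\cap B=\{0\}$, and a DR sequence $y_n\rightharpoonup0$ whose shadows have norm $\|y_n\|/\sqrt2$, such that the following hold.
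\begin{enumerate}
\item If $\sum\varepsilon_n^2<\infty$, then $\theta_n/\varepsilon_n\to1$. In particular, the convergence is not strong.
\item If $\sum\varepsilon_n^2=\infty$, then, with $\rho_n=\prod_{k<n}\cos^2\varepsilon_k$,
\begin{equation}\label{eq:profile}
  \rho_n\leq\|y_n\|^2\leq\rho_n\big(3+\log(1/\rho_n)\big)\qquad(n\in\NN).
\end{equation}
In particular, the convergence is strong and $\sum_{k<n}\theta_k^2\sim\sum_{k<n}\varepsilon_k^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case, we construct a tight, weakly null sequence $\{z_n\}$ and lift it by Proposition~\ref{prop:tight}(ii). It then remains to check the asymptotics and the pointedness of $B$.

(i) We use the following result of \citet[Proposition~6.2 and Theorem~7.1]{bt}. Let $\{d_n\}\in\ell^2\setminus\ell^1$ be positive, with $d_0\leq\frac18$ and $d_{n+1}\leq d_n/(1+64d_n^2)$, and put $t_n=\sum_{k<n}d_k$. Then some firmly nonexpansive operator has an orbit of nonzero vectors $z_n\rightharpoonup0$ with
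\begin{equation}\label{eq:gauss}
  \ip{z_n}{z_{n+1}}=\|z_{n+1}\|^2,\qquad\ip{z_n}{z_m}=\|z_n\|\|z_m\|\exp(-(t_n-t_m)^2).
\end{equation}
This orbit is tight, and $\cos\theta_n=\exp(-d_n^2)$, so $\theta_n\sim\sqrt2\,d_n$. To choose the mesh, set
\[
  D_n=\frac{\varepsilon_n}{\sqrt2}\prod_{k\geq n}(1+128\varepsilon_k^2),\qquad d_0=\min\{\tfrac18,D_0\},\qquad d_{n+1}=\min\Big\{D_{n+1},\frac{d_n}{1+64d_n^2}\Big\}.
\]
For large $n$, we have $D_n^2\leq2\varepsilon_n^2$ and hence $D_{n+1}\leq D_n/(1+64D_n^2)$. Also $\{d_n\}\in\ell^2$, because $d_n\leq D_n$. If $d_{n+1}=d_n/(1+64d_n^2)$ held for all large $n$, then eventually $d_{n+1}^{-2}-d_n^{-2}\leq192$, which is incompatible with square summability. So $d_n=D_n$ for arbitrarily large $n$, and therefore for all large $n$. The mesh is thus admissible, and $\theta_n\sim\varepsilon_n$.

Since $\{d_n\}$ decreases, $|t_{n+1}-t_{m+1}|\leq|t_n-t_m|$. Together with \eqref{eq:gauss}, this gives $0\leq\ip{z_n}{z_m}\leq4\ip{z_{n+1}}{z_{m+1}}$. Hence $\|\sum q_nz_n\|\leq2\|\sum q_nz_{n+1}\|$ for finite sums with $q_n\geq0$, and every $(x,u)\in B$ satisfies $\|u\|\leq3\|x\|$. Moreover, the first components of any two elements of $B$ have a nonnegative inner product. So $\pm(x,u)\in B$ forces $x=0$ and then $u=0$.

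(ii) For $\alpha\in(0,\pi/2)$, define
\[
  h(\alpha)=\prod_{k\in\NN}\min\Big\{1,\frac{\cos^2\varepsilon_k}{\cos^2\alpha}\Big\}.
\]
Only the finitely many factors with $\varepsilon_k>\alpha$ differ from $1$. Thus $h$ is locally Lipschitz and nondecreasing, it equals $1$ on $[\varepsilon_0,\pi/2)$, and
\begin{equation}\label{eq:envelope}
  h(\alpha)\cos^{2n}\alpha\leq\rho_n,\qquad\text{with equality at }\alpha=\varepsilon_n.
\end{equation}
Since $\rho_n\to0$, we have $h(0+)=0$, so $h'$ is a probability density. The hypothesis $\sum\varepsilon_k^3<\infty$ enters through
\[
  \int_0^{\pi/2}\log\frac1{h(\alpha)}\,d\alpha\leq\sum_k\varepsilon_k\log\frac1{\cos^2\varepsilon_k}<\infty.
\]
Consequently, $W=h+h'$ and $\log W$ are integrable. By the classical construction of outer functions \citep[Theorem~17.16]{rudin}, there is a function $\Phi$ in the Hardy space $H^2$ of the unit disc, without zeros in the open disc, such that $|\Phi(e^{2i\alpha})|^2=\frac\pi4W(|\alpha|)$ for almost all $\alpha\in(-\pi/2,\pi/2)$. Regard $H^2$ as a real Hilbert space, and put
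\[
  z_n(\zeta)=\Big(\frac{1+\zeta}2\Big)^n\Phi(\zeta).
\]
Then $2z_{n+1}-z_n=\zeta z_n$. Multiplication by $\zeta$ is an isometry, so $\sigma_z=0$ by \eqref{eq:sigma}, and $\{z_n\}$ is tight. Its lift satisfies
\[
  \|y_n\|^2=2\|z_n\|^2=\int_0^{\pi/2}\big(h(\alpha)+h'(\alpha)\big)\cos^{2n}\alpha\,d\alpha.
\]
Keeping only the term with $h'$ on $(0,\varepsilon_n)$ gives $\|y_n\|^2\geq h(\varepsilon_n)\cos^{2n}\varepsilon_n=\rho_n$. On the other hand, \eqref{eq:envelope} gives
\[
  \|y_n\|^2\leq\frac\pi2\rho_n+\int_0^1\min\{1,\rho_n/s\}\,ds=\rho_n\Big(\frac\pi2+1+\log\frac1{\rho_n}\Big).
\]
This proves \eqref{eq:profile}, and in particular $z_n\to0$.

The linear isometry $f\mapsto\frac12((1+\zeta)f,(\zeta-1)f)$ maps $\overline{\cone}\,\{z_n:n\in\NN\}$ onto $B$. Point evaluations in the disc are continuous on $H^2$, so each $f$ in this cone satisfies $f/\Phi\geq0$ on $(-1,1)$. If $f$ and $-f$ both lie in the cone, then $f$ vanishes on $(-1,1)$ and hence identically. Thus $B$ is pointed. Lastly, $\theta_n\to0$ by Theorem~\ref{thm:cubic}, and taking logarithms in \eqref{eq:profile} gives $\sum_{k<n}\theta_k^2\sim\sum_{k<n}\varepsilon_k^2$.
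\end{proof}

\begin{remark}
As an illustration, let $\gamma>0$. A DR sequence for a subspace and a pointed cone can satisfy
\[
  0<\|y_n\|\leq\exp\big(-n^{1/3}(\log n)^{-\gamma}\big)\qquad\text{for all large }n
\]
if and only if $\gamma>2/3$. For necessity, Theorem~\ref{thm:cubic} and Hardy's inequality show that the averages $n^{-1}\log(\|y_0\|/\|y_n\|)$ lie in $\ell^{3/2}$. For sufficiency, apply Theorem~\ref{thm:converse}(ii) with $\varepsilon_n=(n+3)^{-1/3}(\log(n+3))^{-\gamma/2}$.
\end{remark}

\begin{remark}
The sequence in the proof of Theorem~\ref{thm:converse}(ii) has $\sigma_z=0$, so its lift is also a DR sequence for $A$ and $\overline{\spn}\,B$. At the cost of a factor $2$ in the upper bound in \eqref{eq:profile}, one can arrange that no tail of $\{y_n\}$ is a DR sequence for any two subspaces.

To see this, for $x\in(0,1)$ let $\chi_x\in H^2$ represent the functional $f\mapsto\operatorname{Re}(f/\Phi)(2x-1)$, so that $\ip{\chi_x}{z_m}=x^m$. Fix $j\in\NN$ and adjoin orthonormal vectors $e_0,\ldots,e_j$ orthogonal to $H^2$. Put $z^j_n=z_n$ for $n>j$ and
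\[
  z^j_j=z_j+2^{j+1}\chi_{1/2}-(4/3)^{j+1}\chi_{3/4}+e_j.
\]
Writing $\sigma$ for $\sigma_{z^j}$, we get $\sigma(j+1,j+1)=0$ and $\sigma(j+1,m)>0$ for $m>j+1$. For $n=j-1,\ldots,0$ in turn, put
\[
  z^j_n=z_n-\lambda_n\chi_{3/4}+e_n+f_n,\qquad f_n\in\spn\{e_{n+1},\ldots,e_j\}.
\]
Since $\ip{z^j_{n+1}-z_{n+1}}{z_m}=O((3/4)^m)$, a large $\lambda_n$ ensures $\sigma(n+1,m)\geq0$ for all $m>j$. The conditions $\sigma(n+1,m)=0$ for $n<m\leq j$ then form a nonsingular triangular system for $f_n$. Thus $z^j$ is tight.

Choose $\eta_j>0$ with $\eta_j^2\|z^j_n\|^2\leq2^{-j-1}\|z_n\|^2$ for all $n$, and let $Z_n=z_n\oplus\bigoplus_j\eta_jz^j_n$. This sequence is tight, $\|z_n\|^2\leq\|Z_n\|^2\leq2\|z_n\|^2$, and $\sigma_Z(j+1,j+2)>0$ for every $j$. By \eqref{eq:sigma}, the last property excludes tails generated by two subspaces.

The lifted cone is still pointed. Indeed, an element of its lineality space has zero component in the first summand. Approximate this element by nonnegative combinations of the generators. Pairing with $\chi_{1/2}$ shows that each fixed coefficient tends to $0$. As $z^j$ and $z$ differ in finitely many terms, all other components of the element vanish as well.
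\end{remark}

For self-dual cones, and for suitable initial points with arbitrary cones, the speed limit is polynomial.

\begin{theorem}\label{thm:quarter}
Let $A,B\subseteq\HH$ be closed, convex cones, and let $\{y_n\}$ be generated by \eqref{eq:dr}.
\begin{enumerate}
\item If $y_0\in B\cap B^\oplus$, then for all $n\geq1$,
\begin{equation}\label{eq:harnack}
  \|y_n\|^2\geq4^{-n}\binom{2n}{n}\|y_0\|^2
  \qquad\text{and}\qquad
  \|y_n-y_{n-1}\|^2\leq\frac2{n+1}\|y_n\|^2.
\end{equation}
\item If $A$ is self-dual, or if $A$ is a subspace and $B$ is self-dual, then for every $y_0\in\HH$,
\[
  \liminf_{n\to\infty}\,(\pi n)^{1/4}\|y_n\|\geq\|y_1\|.
\]
\item There are a closed subspace $A$, the nonnegative orthant $B$ of an orthonormal basis, and a unit vector $y_0\in B$ such that $\|y_n\|^2=4^{-n}\binom{2n}n$ and $\|y_n-y_{n-1}\|^2=\|y_n\|^2/(2n-1)$ for all $n\geq1$. Thus the first bound in \eqref{eq:harnack} is exact, and the second bound and \textup{(ii)} have the optimal order.
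\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the example, because it is used to prove (i).

(iii) In $\ell^2(\mathbb Z)$ with standard basis $\{e_j\}$, let
\[
  A=\{x:x_j=x_{-j}\text{ for all }j\in\NN\},\qquad B=\{x:x_{j+1}\geq|x_{-j}|\text{ for all }j\in\NN\}.
\]
Then $B$ is the nonnegative orthant of the orthonormal basis $\{(e_{j+1}\pm e_{-j})/\sqrt2:j\in\NN\}$, and $R_B$ replaces the coordinates in this basis by their absolute values. If $x=\sum_{j\geq1}x_je_j$ with $x_j\geq0$, then $R_A(x)=\sum_{j\geq1}x_je_{-j}$ and $R_BR_A(x)=\sum_{j\geq1}x_je_{j+1}$. Starting from $y_0=e_1$, we obtain $y_n=2^{-n}\sum_j\binom nje_{j+1}$. Hence $\|y_n\|^2=c_n$ and $\|y_n-y_{n-1}\|^2=c_{n-1}-c_n=c_n/(2n-1)$.

For this sequence, $\sigma_y=0$ and $\ip{y_0}{y_m}=2^{-m}$. So \eqref{eq:green} yields the identity
\begin{equation}\label{eq:identity}
  c_k=\sum_{m\geq1}2^{-m}g_k(1,m)\qquad(k\geq1).
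\end{equation}

(i) Since $R_B=P_B-P_{B^\ominus}$ and $y_0\in B\cap B^\oplus$, we have
\begin{equation}\label{eq:positive}
  \ip{y_0}{2y_{m+1}-y_m}\geq0\qquad(m\in\NN).
\end{equation}
We prove \eqref{eq:harnack} for every tight sequence that satisfies \eqref{eq:positive}. We may assume $y_0\neq0$. Put $r_k=\|y_k\|^2$. By \eqref{eq:positive}, $\ip{y_0}{y_m}\geq2^{-m}r_0$, and in particular $y_1\neq0$. By \eqref{eq:green} and \eqref{eq:identity}, for $k\geq1$,
\[
  r_k-c_kr_0=\sum_{m\geq1}g_k(1,m)\big(\ip{y_0}{y_m}-2^{-m}r_0\big)+\sum_{l,m\geq1}g_k(l,m)\,\sigma_y(l,m).
\]
The right side combines the numbers $g_k(l,m)$ with nonnegative coefficients that do not depend on $k$. This gives the first bound. By Proposition~\ref{prop:walk}(ii), it also gives $\sum_{k=0}^{n-1}(r_k-c_kr_0)\leq2n(r_n-c_nr_0)$. In view of \eqref{eq:ck}, this means
\[
  \sum_{k=0}^{n-1}r_k\leq2n\,r_n.
\]
Let $s=\tan^2\theta_{n-1}=\|y_n-y_{n-1}\|^2/r_n$. Since the angles are nonincreasing, $r_k\geq(1+s)^{n-k}r_n\geq(1+(n-k)s)r_n$ for $k<n$. Hence $n+sn(n+1)/2\leq2n$, which is the second bound.

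(ii) We may assume $\|y_n\|\to0$. If $C$ is self-dual and $x=p+q$ is a Moreau decomposition, then $-x=(-q)+(-p)$ is one as well, so $R_C(-x)=R_C(x)$. Under either hypothesis, $R=R_BR_A$ is therefore even. Applying \eqref{eq:reflector} twice, starting from $-y_0$ and $y_m$, gives $\ip{R(y_0)}{R(y_m)}\geq-\ip{y_0}{y_m}$. By \eqref{eq:sigma}, this says
\[
  2\sigma_y(1,m+1)\geq-\ip{y_0}{y_m}.
\]
In the double sum of \eqref{eq:green}, keep only the sites $(1,m+1)$ and $(m+1,1)$ with $m\geq2$. Since $\ip{y_0}{y_1}=\|y_1\|^2$, we obtain
\[
  \frac{\|y_k\|^2}{c_{k-1}}\geq\|y_1\|^2+\sum_{m\geq2}\omega_{k,m}\ip{y_0}{y_m},\qquad
  \omega_{k,m}=\frac{g_k(1,m)-g_k(1,m+1)}{g_k(1,1)}.
\]
For $k\geq2$ and $1\leq m\leq k$, we have $g_k(1,m+1)/g_k(1,m)=(2k-2m)/(2k-1-m)$. This ratio is at most $1$, and it tends to $1$ as $k\to\infty$ with $m$ fixed. So the weights $\omega_{k,m}$ are nonnegative, have sum at most $1$, and tend to $0$ for each fixed $m$. Since $\ip{y_0}{y_m}\to0$, the last sum tends to $0$ as $k\to\infty$. The claim follows from $c_{k-1}\sim(\pi k)^{-1/2}$.
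\end{proof}

\begin{remark}
Nonzero initial points as in Theorem~\ref{thm:quarter}(i) exist whenever $B$ is not a subspace. In that case there is $h\in B^\oplus\setminus B^\perp$, and $P_B(h)=h-P_{B^\ominus}(h)$ is a nonzero element of $B\cap B^\oplus$.

Also, the example in (iii) has $A\cap B=A^\perp\cap B=\{0\}$, so $0$ is its only fixed point. All of its DR sequences are therefore weakly null, and by (ii) none with $y_1\neq0$ satisfies $\|y_n\|=o(n^{-1/4})$.
\end{remark}

We close with an application to conic programming. The homogeneous self-dual embedding of a conic program asks for a nonzero pair $(u,v)\in C\times C^\oplus$ with $v=Qu$. Here $Q$ is a bounded, skew-adjoint linear operator built from the data, and $C=C'\times\mathbb R_+$ for a closed, convex cone $C'$. The basic iteration of SCS \citep{scs} is
\begin{equation*}\label{eq:scs}\tag{SCS}
\begin{aligned}
  \tilde u^{n+1}&=(\id+Q)^{-1}(u^n+v^n),\\
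  u^{n+1}&=P_C(\tilde u^{n+1}-v^n),\\
  v^{n+1}&=v^n-\tilde u^{n+1}+u^{n+1}.
\end{aligned}
\end{equation*}
Its standard initialization is $u^0=v^0=(0,1)\in C\cap C^\oplus$. \citet[Section~3.4]{scs} keep the iterates away from $0$ by assuming that the embedding has a solution in which $u$ or $v$ has a positive last coordinate, and their lower bound depends on that solution. The following estimates need no such assumption and contain no problem data.

\begin{corollary}\label{cor:scs}
Let $C\subseteq\HH$ be a closed, convex cone, let $Q$ be a bounded, skew-adjoint linear operator on $\HH$, and let $e\in C\cap C^\oplus$ be a unit vector. Run \eqref{eq:scs} from $u^0=v^0=e$. Then, for all $n\geq1$, we have $(u^n,v^n)\in C\times C^\oplus$, $u^n\perp v^n$, and
\[
  \|(u^n,v^n)\|^2\geq\frac1{2\sqrt n},\qquad
  \frac{\dist\big((u^n,v^n),\gra Q\big)}{\|(u^n,v^n)\|}\leq\sqrt{\frac2{n+3}}.
\]
\end{corollary}

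\begin{proof}
The Cayley transform $U=2(\id+Q)^{-1}-\id$ is a linear isometry. For $n\in\NN$, put
\[
  z_n=u^{n+1}-v^{n+1}=\tilde u^{n+1}-v^n=\tfrac12\big(u^n-v^n+U(u^n+v^n)\big).
\]
Then $u^{n+1}=P_C(z_n)$ and $v^{n+1}=-P_{C^\ominus}(z_n)$. This proves the first two assertions and shows that $\|(u^n,v^n)\|=\|z_{n-1}\|$. It also gives
\[
  z_0=Ue,\qquad 2z_{n+1}-z_n=UR_C(z_n).
\]
By \eqref{eq:sigma} and \eqref{eq:reflector}, the sequence $\{z_n\}$ is tight. It satisfies \eqref{eq:positive} because $\ip{e}{R_C(z_n)}\geq0$. The proof of Theorem~\ref{thm:quarter}(i) and \eqref{eq:ck} therefore yield
\[
  \|z_{n-1}\|^2\geq c_{n-1}\geq\frac1{2\sqrt n},\qquad\tan^2\theta_{n-1}\leq\frac2{n+1}.
\]
The second inequality is equivalent to $\sin^2\theta_{n-1}\leq2/(n+3)$. Finally, $(\id+Q)(\id+Q)^*=\id+QQ^*$, and so
\begin{align*}
  \dist\big((u^n,v^n),\gra Q\big)&=\|(\id+QQ^*)^{-1/2}(Qu^n-v^n)\|=\|(\id+Q)^{-1}(Qu^n-v^n)\|\\
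  &=\|u^n-\tilde u^{n+1}\|=\|z_{n-1}-z_n\|=\|z_{n-1}\|\sin\theta_{n-1}.\qedhere
\end{align*}
\end{proof}

\end{document}
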